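# Beyond Empirical Curvature: Tight Generalization and Excess Risk Bounds for Full-Batch GD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case excess risk of full-batch Gradient Descent (GD) on convex $\beta$-smooth losses (possibly non-Lipschitz, in any dimension) when only the *population* risk is curved. Suppose that this risk grows quadratically with modulus $\gamma=\beta/\kappa$. Let $\sigma^2$ be the gradient variance at its minimizer and $D$ the initial distance to that minimizer. For $n$ samples, step size $1/\beta$, $\kappa\ge8$ and $\kappa\log n\lesssim T\lesssim n^2/(\kappa\log n)$ iterations, the worst-case excess risk is
$$\Theta\left(\frac{\sigma^2}{\gamma n}\Big(1+\frac Tn\Big)+\frac{\kappa\beta D^2}{n^2}\right),$$
with absolute constants. Nikolakakis, Haddadpour, Karbasi and Kalogerias obtained $O(\sqrt{\log n}/n)$ at a logarithmic horizon by assuming that the *empirical* risk is strongly convex. We remove that assumption and the logarithm, show that the rate $1/n$ persists for order $n$ iterations, and find the exact rate of overfitting afterwards. Without any growth condition, we bound the generalization error of every individual problem from above and below by a local complexity of linear functions. This refines their convex bound as well.

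**Keywords:** Full-Batch GD, Generalization Error, Algorithmic Stability, Quadratic Growth

## 1 Introduction

Algorithmic stability [2] is the main tool for proving dimension-free guarantees for gradient methods that reuse their data. Hardt et al. [3] applied it to smooth Lipschitz losses, and Lei and Ying [4] removed the Lipschitz assumption for Stochastic Gradient Descent (SGD). Nikolakakis et al. [1] developed the corresponding theory for full-batch GD. Their excess risk is $O(1/T+T/n)$ for convex losses and $T\le n$. It improves to $O(\sqrt{\log n}/n)$ for strongly convex empirical risks and $T=\Theta(\log n)$.

The assumption behind the second rate is restrictive. If it is required of every sample, then it applies to $(z,\dots,z)$, and so every individual loss must be strongly convex. Curvature of the population risk is much weaker. In least squares with more parameters than samples, the population risk can be strongly convex although no empirical risk is. The GD map is then not a contraction, and the usual stability bounds grow like $T/n$. This raises the question: *how well, and for how long, does full-batch GD generalize when only the population risk is curved?*

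We answer it with matching upper and lower bounds (Table 1).

| Algorithm | Curvature | Dimension | Iterations | Excess risk |
|---|---|---|---|---|
| GD [1, Theorem 11] | none | any | $T\le n$ | $O(1/T+T/n)$ |
| GD [1, Theorem 14] | empirical | any | $\Theta(\log n)$ | $O(\sqrt{\log n}/n)$ |
| GD [7] | empirical | any | $T\gtrsim\log n$ | $O(\sigma^2/n+1/n^2)$ |
| Empirical minimizer [8] | population | $\tilde O(n)$ | n/a | $O(R^*/n+1/n^2)$ |
| GD **(this work)** | population | any | $\log n\lesssim T\lesssim n^2/\log n$ | $\Theta(\sigma^2/n+\sigma^2T/n^2+1/n^2)$ |

*Table 1: Excess risk for smooth losses. Here $R^*$ is the minimal risk, $\sigma^2$ is the gradient variance at the minimizer, and the other problem parameters are fixed. The bounds of [7, 8] hold with high probability and are shown at fixed confidence.*

## 2 Related Work and Contributions

Under curvature of the losses or of the empirical risk, the logarithm in [1] is already known to be removable. High-probability fast rates for GD in that setting appear in [5, 6]. The most recent are due to Nguyen-Cung and Nguyen [7], under an empirical Polyak–Łojasiewicz condition.

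Under population strong convexity, Zhang, Yang and Jin [8] analyze empirical minimizers for $n=\tilde\Omega(\kappa d)$. Their dimension-free version is restricted to generalized linear losses. Yi et al. [9] obtain $\tilde O(1/n)$ from local population strong convexity, with Lipschitz losses, Lipschitz Hessians and a dependence on $\log d$. Without curvature, Zhang, Teng and Zhang [10] show that $1/T+T/n$ cannot be improved in the worst case.

Our contributions are the following.

- **A fast rate from population growth alone (Theorem 6).** GD attains the rate $\sigma^2/(\gamma n)$ without projection or regularization. The overfitting term is of order $T/n^2$, rather than $T/n$.
- **A matching lower bound (Theorem 7).** Each of the three terms in the abstract is necessary, including its dependence on $\kappa$.
- **A two-sided bound for every convex problem (Theorem 4).** It gives the rate of [1] in the worst case, and effective-dimension rates when the population risk is curved in some directions. Localized analyses of early stopping were known for prediction losses with a quadratic or strongly convex structure [14, 15]. Theorem 4 covers arbitrary smooth convex losses.

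Several ingredients come from earlier work. We use the stability measure of [1, 4] and the non-expansiveness argument of [3]. Separating the gradient noise at the minimizer from the rest of the loss is standard [8, 17]. Our local complexity is an offset complexity in the spirit of [13], written through linear tilts of the risk as in [16].

The lower bound uses coordinates that the sample does not penalize [12], a quadratic coupling from [10], and the convex "link" of Burla and Livni [11], which turns an encoding of the sample into a bad direction. Their construction is nonsmooth. The main new ingredient is Theorem 2, together with its use to bound stability beyond $n$ iterations.

## 3 Problem Statement

Let $S=(z_1,\dots,z_n)$ be i.i.d., with $n\ge2$. For $w\in\mathbb R^d$ define
$$R(w)=\mathbb E f(w,z),\qquad R_S(w)=\frac1n\sum_{i=1}^nf(w,z_i).$$

**Assumption 1 (Convex $\beta$-Smooth Loss).** Each $f(\cdot,z)$ is convex and has a $\beta$-Lipschitz gradient. The risk $R$ is finite and has a minimizer $w^*$, and $\sigma^2\triangleq\mathbb E\|\nabla f(w^*,z)\|^2<\infty$.

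Assumption 1 holds throughout. We write $R^*=R(w^*)$. For non-negative losses, $\sigma^2\le2\beta R^*$. The next assumption is used only where stated.

**Assumption 2 (Population Quadratic Growth).** For some $\gamma>0$ and all $w$, we have $R(w)-R^*\ge\frac\gamma2\|w-w^*\|^2$. We set $\kappa=\beta/\gamma\ge1$.

Let $A$ be a symmetric deterministic algorithm with $\mathbb E\|A(S)\|^2<\infty$. Let $S^{(1)}$ be $S$ with $z_1$ replaced by an independent copy $z_1'$. Define
$$\epsilon_{\rm excess}=\mathbb ER(A(S))-R^*,\qquad \epsilon_{\rm gen}=\mathbb E[R(A(S))-R_S(A(S))],$$
$$\epsilon_{\rm stab}=\mathbb E\|A(S)-A(S^{(1)})\|^2,\qquad \epsilon_{\rm tr}=\mathbb E[R_S(A(S))-R_S(w^*)].$$
The training gap $\epsilon_{\rm tr}$ may be negative. It is at most the optimization error, and $\epsilon_{\rm gen}=\epsilon_{\rm excess}-\epsilon_{\rm tr}$.

In all statements and proofs, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants, and $x^+=\max\{x,0\}$.

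## 4 Symmetric Algorithm and Smooth Loss

We split each loss into its tangent at $w^*$ and a non-negative residual:
$$\xi(z)=\nabla f(w^*,z),\qquad g(w,z)=f(w,z)-f(w^*,z)-\langle\xi(z),w-w^*\rangle.$$
Then $\mathbb E\xi(z)=0$ and $\mathbb Eg(w,z)=R(w)-R^*$. With $\xi_S=\frac1n\sum_i\xi(z_i)$, define the *linear error* and the *residual error* as
$$\epsilon_{\rm lin}=-\mathbb E\langle\xi_S,A(S)\rangle,\qquad\epsilon_{\rm res}=\mathbb Eg(A(S),z_1)=\epsilon_{\rm tr}+\epsilon_{\rm lin}.$$

**Theorem 1 (Generalization Error).** *Every symmetric algorithm satisfies $|\sqrt{\epsilon_{\rm excess}}-\sqrt{\epsilon_{\rm res}}|\le\sqrt{\beta\epsilon_{\rm stab}/2}$, and therefore*
$$|\epsilon_{\rm gen}-\epsilon_{\rm lin}|\le\sqrt{2\beta\,\epsilon_{\rm res}\,\epsilon_{\rm stab}}+\frac\beta2\epsilon_{\rm stab}.\tag{1}$$
*Under Assumption 2,*
$$\epsilon_{\rm excess}\le4\epsilon_{\rm tr}+\frac{8\sigma^2}{\gamma n}+2\beta\epsilon_{\rm stab}.\tag{2}$$

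Up to constants, (1) is the inequality of [1, Theorem 3] applied to $g$ in place of $f$. The gain is that the full training loss, which stays bounded away from zero on noisy problems, is replaced by $\epsilon_{\rm res}$. In particular, (2) is linear in $\epsilon_{\rm stab}$, whereas the bound of [1] is of order $\sqrt{\epsilon_{\rm stab}}$.

The next result requires no stability.

**Theorem 2 (Conditional Means of the Output).** *For a symmetric algorithm, let $A^{[k]}=\mathbb E[A(S)\mid z_1,\dots,z_k]$ and $N_k=\mathbb E\|A^{[k]}-w^*\|^2$. For $0\le k<n$,*
$$\mathbb ER(A^{[k]})-R^*\le2\epsilon_{\rm res}+\beta(N_{k+1}-N_k).\tag{3}$$
*Under Assumption 2,*
$$N_k\le\frac{4\epsilon_{\rm res}}\gamma+\Big(1+\frac1{2\kappa}\Big)^{-(n-k)}N_n.\tag{4}$$

An output with a small residual error may lie far from $w^*$. Inequality (4) shows that averaging it over only $O(\kappa\log n)$ examples shrinks the excess distance by a polynomial factor in $n$. Both theorems are proved in Appendix A.

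## 5 Full-Batch GD

Fix a deterministic $W_0$, a step size $0<\eta\le1/\beta$ and $T\ge1$. GD computes $W_{t+1}=W_t-\eta\nabla R_S(W_t)$ and returns $W_T$. Set
$$D=\|W_0-w^*\|,\qquad\tau=\eta T,\qquad\rho=\beta\tau/n.$$
We write $a_t,b_t,\ell_t,e_t,s_t$ for the values of $\epsilon_{\rm excess},\epsilon_{\rm res},\epsilon_{\rm lin},\epsilon_{\rm tr},\epsilon_{\rm stab}$ at the iterate $W_t$. Thus $e_t=b_t-\ell_t$. Let $W_t^{(1)}$ be the iterate on $S^{(1)}$, and let $\Delta_t=W_t-W_t^{(1)}$.

**Theorem 3 (Stability Error).** *Let $\chi_t=-\mathbb E\langle\Delta_{t+1},\nabla g(W_t,z_1)\rangle$. Then*
$$s_{t+1}\le s_t+\frac{4\eta}n(\ell_{t+1}+\chi_t),\qquad\chi_t\le\sqrt{2\beta b_ts_{t+1}}.\tag{5}$$

The path error of [1] charges every step for the whole gradient noise. In (5), the noise enters only through its correlation $\ell_{t+1}$ with the iterate, and population curvature limits that correlation.

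### 5.1 Convex Loss

Define
$$P(w)=R(w)-R^*+\frac{\|w-W_0\|^2}{2\tau},\qquad B=\min_wP(w)\le\frac{D^2}{2\tau},$$
$$\Omega(p)=B-\mathbb E\min_w\big\{P(w)+p\langle\xi_S,w-w^*\rangle\big\}\ge0.$$
Here $B$ is the bias at horizon $\tau$, and $\Omega(p)$ measures how much a random linear tilt lowers the minimum. For given $n,\tau,W_0$, both depend on the problem only through $R$ and the law of $\xi(z)$.

**Theorem 4 (Generalization/Excess Error — Convex Loss).** *If $\rho\le1/2$, then*
$$\epsilon_{\rm excess}+|\epsilon_{\rm gen}|\lesssim B+\Omega(20)\qquad\text{and}\qquad\epsilon_{\rm gen}\ge2\Omega(1/3)-2B.$$

For the step size $1/(2\beta)$ of [1], the condition reads $T\le n$. The theorem identifies $\epsilon_{\rm gen}+3B$ for each problem, up to constant factors and a constant rescaling of the noise.

**Corollary 5.** *Let $\rho\le1/2$ and $\Sigma=\mathbb E[\xi(z)\xi(z)^\top]$.*

*(a) If $R(w)-R^*\ge\frac12\langle w-w^*,\mathbf H(w-w^*)\rangle$ for all $w$, where $\mathbf H\succeq0$, then*
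$$\epsilon_{\rm excess}\lesssim\frac{D^2}\tau+\frac1n\operatorname{tr}\big(\Sigma(\mathbf H+I/\tau)^{-1}\big).$$

*(b) If $R(w)-R^*\ge\mu\min\{\|w-w^*\|^\theta,\|w-w^*\|^2\}$ for all $w$, where $\mu>0$, $\theta\ge2$ and $n\ge\sigma^2/\mu^2$, then*
$$\epsilon_{\rm excess}\lesssim\frac{D^2}\tau+\mu\Big(\frac{\sigma^2}{\mu^2n}\Big)^{\theta/(2\theta-2)}.$$

For non-negative losses, the choice $\mathbf H=0$ gives $D^2/\tau+\beta\tau R^*/n$. This is the rate of [1, Theorem 11], written with population quantities. Part (b), at $\tau\asymp n/\beta$, beats $n^{-1/2}$ for every finite $\theta$. The proofs appear in Appendix B.

### 5.2 Population Risk with Quadratic Growth

Under Assumption 2 the bias decays exponentially, and the analysis extends to almost quadratic horizons.

**Theorem 6 (Generalization/Excess Error — Quadratic Growth).** *Suppose that Assumption 2 holds and that $\rho\le\max\{2,\ n/(16\kappa\log n)\}$. Then*
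$$\epsilon_{\rm excess}+|\epsilon_{\rm gen}|\lesssim\frac{\gamma D^2}{\exp(\gamma\tau/9)-1}+\frac{\sigma^2}{\gamma n}(1+\rho)+\frac{\kappa\beta D^2}{n^2}.$$

For $\rho\le2$, the proof combines (2) and (5). For larger $\rho$, the estimate of $\chi_t$ in (5) is too crude: even with $b_t\asymp\sigma^2/(\gamma n)$, it produces a factor $\rho^2$. To obtain the factor $\rho$, we compare $W_t$ with its conditional mean from Theorem 2. This shows that the training gradients depend little on the few examples that were averaged out, even when the iterate depends on them strongly. The proof appears in Appendix C.

**Theorem 7 (Excess Error — Lower Bound).** *Let $\beta,\gamma>0$ satisfy $8\le\kappa\le n$. Let $\eta\le1/\beta$, $\gamma\tau\ge2$ and $\sigma,D\ge0$. There is a problem with non-negative convex $\beta$-smooth losses, a $\gamma$-strongly convex population risk, gradient variance at most $\sigma^2$ at $w^*$, and $\|W_0-w^*\|\le D$, such that*
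$$\epsilon_{\rm excess}\gtrsim\frac{\sigma^2}{\gamma n}(1+\rho)+\frac{\kappa\beta D^2}{n^2}.$$
*The last term is attained by a problem with $R^*=0$ that depends on neither $\eta$ nor $T$.*

We prove Theorem 7 in Appendix D. Together the two theorems give the exact rate.

**Corollary 8 (Worst-Case Excess Risk).** *Let $\kappa\ge8$ and*
$$18\kappa\log n\le\beta\eta T\le\max\Big\{2n,\ \frac{n^2}{16\kappa\log n}\Big\}.$$
*Over all dimensions and all problems satisfying Assumptions 1 and 2, with gradient variance at most $\sigma^2$ and initial distance at most $D$,*
$$\sup\epsilon_{\rm excess}\asymp\frac{\sigma^2}{\gamma n}\Big(1+\frac{\beta\eta T}n\Big)+\frac{\kappa\beta D^2}{n^2}.$$

Indeed, the stated range forces $\kappa\le n$ and $\gamma\tau\ge2$. It also makes the first term of Theorem 6 at most $\gamma D^2/(n^2-1)$, which the last term absorbs.

At $\beta\eta T=n^2/\kappa$ the lower bound is already of order $\sigma^2/\beta$, which does not vanish with $n$. The corollary therefore reaches within a factor $O(\log n)$ of the horizon at which learning can fail.

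Under interpolation ($\sigma=0$), the worst-case excess risk of GD stays at least of order $\kappa\beta D^2/n^2$ however long it runs. One pass of SGD on the same strongly convex problem achieves $\beta D^2\exp(-cn/\kappa)$ for an absolute $c>0$ [17].

## 6 Conclusion

Population growth suffices for full-batch GD to attain a dimension-free fast rate on smooth convex losses. In the worst case, that rate lasts for order $n$ iterations and then degrades linearly in $T/n$.

Our results hold in expectation and for $\eta\le1/\beta$, and the lower bound uses exponentially many dimensions. We do not improve the nonconvex bounds of [1]. The exact rate beyond the horizon of Theorem 6 is left open.

## A Proofs

Dividing $f$ by $\beta$ and multiplying $\eta$ by $\beta$ leaves the iterates unchanged. In Appendices A–C we therefore take $\beta=1$, and we translate so that $w^*=0$. Then $\eta\le1$, $\gamma=1/\kappa$ and $\rho=\tau/n$. Write
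$$G=R-R^*,\qquad F_S=R_S-R_S(0),\qquad r_t=\mathbb E\|W_t\|^2,\qquad\nu=\frac{\sigma^2}{\gamma n}.$$
The iterates are square integrable because $\|\nabla f(w,z)\|\le\|\xi(z)\|+\|w\|$.

We use standard facts about a $1$-smooth function $h$ [18]. If $h\ge0$, then $\|\nabla h\|^2\le2h$. Inserting this in the quadratic upper bound gives
$$h(u)\le\Big(\sqrt{h(v)}+\frac{\|u-v\|}{\sqrt2}\Big)^2\le2h(v)+\|u-v\|^2.\tag{6}$$
If $h$ is convex, then $w\mapsto w-\eta\nabla h(w)$ is non-expansive and
$$\|\nabla h(u)-\nabla h(v)\|^2\le2\big(h(u)-h(v)-\langle\nabla h(v),u-v\rangle\big).\tag{7}$$

Smoothness gives $F_S(W_{t+1})\le F_S(W_t)-\frac\eta2\|\nabla F_S(W_t)\|^2$. Hence $F_S(W_t)$ and its mean $e_t$ are non-increasing. Combining this descent inequality with convexity gives, for every $u$,
$$\|W_{t+1}-u\|^2\le\|W_t-u\|^2-2\eta\big(F_S(W_{t+1})-F_S(u)\big).\tag{8}$$
Summing (8) yields
$$F_S(W_t)\le F_S(u)+\frac{\|W_j-u\|^2}{2\eta(t-j)}\qquad(t>j).\tag{9}$$
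Both inequalities hold for each sample, so $u$ may depend on $S$.

### A.1 Proof of Theorem 1

Write $a,b,\ell,e,s$ for the five errors of $A$, as in Section 5. Independence gives $a=\mathbb Eg(A(S^{(1)}),z_1)$, while $b=\mathbb Eg(A(S),z_1)$. By (6), $\sqrt{g(\cdot,z)}$ is $1/\sqrt2$-Lipschitz. The triangle inequality in $L^2$ then gives $|\sqrt a-\sqrt b|\le\sqrt{s/2}$. Hence
$$|a-b|\le\sqrt{2bs}+s/2,\qquad a\le2b+s,\qquad b\le2a+s.\tag{10}$$
Since $\epsilon_{\rm gen}-\ell=a-b$, this proves (1).

We have $\mathbb E\|\xi_S\|^2=\sigma^2/n$, and Assumption 2 gives $\mathbb E\|A(S)\|^2\le2a/\gamma$. Therefore
$$|\ell|\le\sqrt{2\nu a}\le a/4+2\nu.\tag{11}$$
It follows that $a\le2e+2\ell+s\le2e+a/2+4\nu+s$, which is (2). $\square$

### A.2 Proof of Theorem 2

The sequence $A^{[k]}$ is a martingale, so $\mathbb E\|A^{[k+1]}-A^{[k]}\|^2=N_{k+1}-N_k$. Since $A^{[k]}$ is independent of $z_{k+1}$, inequality (6) gives
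$$\mathbb EG(A^{[k]})=\mathbb Eg(A^{[k]},z_{k+1})\le2\,\mathbb Eg(A^{[k+1]},z_{k+1})+N_{k+1}-N_k.$$
Conditional Jensen and symmetry give $\mathbb Eg(A^{[k+1]},z_{k+1})\le\mathbb Eg(A(S),z_{k+1})=b$. This proves (3).

Under Assumption 2, the left side is at least $\gamma N_k/2$. Rearranging,
$$(1+\gamma/2)(N_k-4b/\gamma)\le N_{k+1}-4b/\gamma.$$
Iterating up to the index $n$ proves (4). $\square$

### A.3 Proof of Theorem 3

Let $v=\nabla f(W_t,z_1)-\nabla f(W_t^{(1)},z_1')$. The gradient step on $\frac1n\sum_{i\ge2}f(\cdot,z_i)$ is non-expansive, so $\|\Delta_{t+1}+\frac\eta nv\|\le\|\Delta_t\|$. Expanding the square,
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\frac{2\eta}n\langle\Delta_{t+1},v\rangle.$$
Exchanging $z_1$ and $z_1'$ shows that $\mathbb E\langle\Delta_{t+1},v\rangle=2\,\mathbb E\langle\Delta_{t+1},\xi(z_1)+\nabla g(W_t,z_1)\rangle$. Since $W_{t+1}^{(1)}$ is independent of $z_1$, symmetry gives $\mathbb E\langle\Delta_{t+1},\xi(z_1)\rangle=-\ell_{t+1}$. This proves the recursion. The bound on $\chi_t$ follows from Cauchy–Schwarz and $\|\nabla g\|^2\le2g$. $\square$

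## B Convex Loss: Proof of Theorem 4 and Corollary 5

**Upper bound.** Let $u$ minimize $P$, and set $L=\frac1T\sum_{t=1}^T\ell_t^+$ and $M=\max_{t\le T}s_t$. Taking expectations in (8) and summing gives, for $k\le T$,
$$\mathbb E\|W_k-u\|^2+2\eta\sum_{t=1}^kb_t\le\|W_0-u\|^2+2\tau G(u)+2\tau L=2\tau(B+L).$$
Consequently,
$$\frac1T\sum_{t=1}^Tb_t\le B+L,\qquad\frac{\mathbb E\|W_k-W_0\|^2}{2\tau}\le4B+2L.\tag{12}$$
By (6), $\eta b_0=\eta G(W_0)\le2\tau B$. Hence $\frac1T\sum_{t=0}^{T-1}b_t\le3B+L$.

Summing (5) from $s_0=0$ and using Cauchy–Schwarz,
$$M\le4\rho L+4\rho\sqrt{2M(3B+L)}\le4\rho L+\frac M2+16\rho^2(3B+L).$$
Since $\rho\le1/2$, we get $M\le24B+12L$.

The definition of $\Omega$ gives $20\ell_t\le\Omega(20)+\mathbb EP(W_t)$, and the right side is non-negative. By (10) and (12),
$$20\ell_t^+\le\Omega(20)+2b_t+28B+14L.\tag{13}$$
Averaging over $1\le t\le T$ gives $4L\le\Omega(20)+30B$.

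By (9), $e_T\le B$, so $b_T\le B+\ell_T^+$. Inserting this in (13) at $t=T$ gives $\ell_T^+\lesssim B+\Omega(20)$. The upper bound now follows from $a_T\le2b_T+M$, from $-\ell_T^+\le e_T\le B$, and from $\epsilon_{\rm gen}=a_T-e_T$.

**Lower bound.** Let $U(S)$ minimize $P(w)+\frac13\langle\xi_S,w\rangle$. It is a Lipschitz function of $\xi_S$, so it is symmetric and square integrable. Denote its errors by $a,b,\ell,s$. Since $P$ is $1/\tau$-strongly convex,
$$\frac1\tau\|U(S)-U(S^{(1)})\|^2\le-\frac1{3n}\big\langle\xi(z_1)-\xi(z_1'),\,U(S)-U(S^{(1)})\big\rangle.$$
Taking expectations gives $s\le\frac23\rho\ell$. Thus $\ell\ge0$ and $s\le\ell/3$. By (9) and (10),
$$e_T\le b-\ell+\frac{\mathbb E\|U-W_0\|^2}{2\tau}\le2\Big(\mathbb EP(U)-\frac\ell3\Big)=2\big(B-\Omega(1/3)\big).$$
Finally, $\epsilon_{\rm gen}\ge-e_T$. $\square$

**Proof of Corollary 5.** From $\|w-W_0\|^2\ge\frac12\|w\|^2-D^2$ we obtain
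$$\Omega(p)\le\frac{D^2}\tau+\mathbb E\sup_w\Big\{-p\langle\xi_S,w\rangle-G(w)-\frac{\|w\|^2}{4\tau}\Big\}.$$
In case (a), the supremum is at most $p^2\langle\xi_S,(\mathbf H+I/\tau)^{-1}\xi_S\rangle$, and $\xi_S$ has covariance $\Sigma/n$.

In case (b), the supremum is at most $\mu(x^{\theta/(\theta-1)}+x^2)$, where $x=p\|\xi_S\|/\mu$. Since $\theta/(\theta-1)\le2$ and $\sigma^2/(\mu^2n)\le1$, Jensen's inequality gives the claim. $\square$

## C Quadratic Growth: Proof of Theorem 6

Set $Y=\nu+\kappa D^2/n^2$ and $\phi_0=D^2$. For $t\ge1$, set $\phi_t=\gamma D^2/(\exp(\gamma\eta t/9)-1)$.

### C.1 Short Horizons

The next lemma proves Theorem 6 for $\rho\le2$.

**Lemma 9.** *If $\eta t\le2n$, then $s_t\lesssim Y$ and $a_t+b_t+|e_t|\lesssim\phi_t+Y$.*

**Proof.** Let $Y_t=2\nu+\max_{j\le t}s_j$. For $1\le j\le t$, inequality (2) gives $a_j\le4(e_j+Y_t)$. Therefore $e_j\ge\gamma r_j/8-Y_t$. By monotonicity, also $e_j\ge e_t$.

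Inequality (8) with $u=0$ gives
$$r_j\le r_{j-1}-2\eta e_j.\tag{14}$$
Applying each of the two lower bounds to one copy of $e_j$, we find
$$(1+\eta\gamma/8)\,r_j\le r_{j-1}-\eta(e_t-Y_t).$$
Multiply by $(1+\eta\gamma/8)^{j-1}$ and sum over $j\le t$. Since $r_t\ge0$ and $\log(1+\eta\gamma/8)\ge\eta\gamma/9$,
$$e_t\le Y_t+\frac{\gamma D^2}{8\big((1+\eta\gamma/8)^t-1\big)}\le Y_t+\phi_t.$$
Together with $0\le a_t\le4(e_t+Y_t)$ and (11), this yields
$$a_t+b_t+|e_t|\lesssim\phi_t+Y_t.\tag{15}$$
This also holds at $t=0$, where $a_0=b_0=e_0\le D^2/2$.

It remains to bound $Y_t$. By (11), (15) and $2\nu\le Y_t\le Y_{t+1}$,
$$|\ell_{t+1}|\lesssim\sqrt{Y_t}\big(\sqrt{\phi_{t+1}}+\sqrt{Y_{t+1}}\big)\le\sqrt{Y_{t+1}}\big(\sqrt{\phi_{t+1}}+\sqrt{Y_t}\big).$$
Hence (5) and (15) give, for an absolute constant $C$,
$$Y_{t+1}-Y_t\le(s_{t+1}-s_t)^+\le\frac{C\eta}n\sqrt{Y_{t+1}}\big(\sqrt{Y_t}+\sqrt{\phi_t}+\sqrt{\phi_{t+1}}\big).$$
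It follows that
$$\sqrt{Y_{t+1}}\le\Big(1+\frac{C\eta}n\Big)\sqrt{Y_t}+\frac{C\eta}n\big(\sqrt{\phi_t}+\sqrt{\phi_{t+1}}\big).$$
Comparison with an integral gives
$$\eta\sum_{j\ge0}\sqrt{\phi_j}\le D+\frac{9D}{\sqrt\gamma}\int_0^\infty\frac{dx}{\sqrt{\exp(x)-1}}\lesssim D\sqrt\kappa.$$
We have $Y_0=2\nu$, and $(1+C\eta/n)^t\le\exp(2C)$ when $\eta t\le2n$. Solving the recursion gives $Y_t\lesssim Y$. $\square$

### C.2 Long Horizons

Now let $2<\rho\le n/(16\kappa\log n)$, so that $n>32\kappa\log n$. Define
$$m=\lceil6\kappa\log n\rceil,\qquad t_0=\lceil n/\eta\rceil<T.$$
Then $m\le7\kappa\log n$ and
$$2\kappa\le m\le n/4,\qquad\rho m\le n,\qquad(1+\gamma/2)^{-m}\le\exp(-\gamma m/3)\le n^{-2}\le1/\tau.\tag{16}$$
We have $n\le\eta t_0\le2n$. The inequality $\exp(x)-1\ge x^2/2$ gives $\phi_{t_0}\lesssim\kappa D^2/n^2$. By Lemma 9 and Assumption 2,
$$s_{t_0}+b_{t_0}+|e_{t_0}|\lesssim Y,\qquad r_{t_0}\lesssim\kappa Y.\tag{17}$$

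For $t_0\le t\le T$, define
$$W_t^{[k]}=\mathbb E[W_t\mid z_1,\dots,z_k],\qquad N_{t,k}=\mathbb E\|W_t^{[k]}\|^2,\qquad H_t=8e_t^++64\nu+\frac{4r_{t_0}}\tau.$$
The sequence $H_t$ is non-increasing. Since $\kappa\le\tau$, inequality (17) gives $H_t\lesssim Y$.

**Lemma 10 (Training Errors).** *For $t_0\le t\le T$ and $k\le n-m$,*
$$4b_t\le H_t,\qquad\ell_t\le H_t,\qquad|e_t|\le H_t,\qquad N_{t,k}\le\kappa H_t.$$
*Moreover, $\eta\sum_{t=t_0}^{T-1}H_t\lesssim\kappa Y+\tau\nu$.*

**Proof.** Let $h_t=4b_t+r_t/\tau$. By (4) and (16), $N_{t,k}\le\kappa h_t$ for $k\le n-m$. Taking $k=n-m\ge n/2$ and using symmetry,
$$\ell_t=-\mathbb E\Big\langle\frac1k\sum_{i\le k}\xi(z_i),W_t^{[k]}\Big\rangle\le\sqrt{2\nu h_t}\le\frac{h_t}8+4\nu.$$
Substituting this in $h_t=4e_t+4\ell_t+r_t/\tau$ gives
$$0\le h_t\le8e_t+32\nu+2r_t/\tau.\tag{18}$$
In particular, $-e_t\le4\nu+r_t/(4\tau)$.

Let $\bar r=\max_{t_0\le t\le T}r_t$. Summing (14) gives $\bar r\le r_{t_0}+8\tau\nu+\bar r/2$, that is, $\bar r\le2r_{t_0}+16\tau\nu$. Now (18) gives $h_t\le H_t$. The four pointwise bounds follow, using $-e_t\le\ell_t$ for the third.

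The indices $t>t_0$ with $e_t>0$ form an initial segment, because $e_t$ is non-increasing. Summing (14) over that segment gives $2\eta\sum_{t=t_0+1}^Te_t^+\le r_{t_0}$. With (17), this proves the last claim. $\square$

**Lemma 11 (Cross Term).** *For $t_0<t<T$,*
$$\chi_t\lesssim H_t+\sqrt{s_{t+1}\Big(\frac mnH_t+\frac{\kappa Y}{\eta(t-t_0)}\Big)}.$$

**Proof.** For the $m$ indices $n-2m\le k\le n-m-1$, consider
$$(N_{t+1,k}-N_{t+1,k-1})+(N_{t,k+1}-N_{t,k}).$$
Both increments are non-negative. By telescoping and Lemma 10, the sum over these $k$ is at most $2\kappa H_t\le mH_t$. We may therefore fix one such $k$ for which both increments are at most $H_t$. Note that $k\ge n/2$.

Put $U=W_t^{[k]}$ and split
$$\chi_t=-\mathbb E\langle\Delta_{t+1},\nabla g(U,z_1)\rangle-\mathbb E\langle\Delta_{t+1},\nabla g(W_t,z_1)-\nabla g(U,z_1)\rangle.\tag{19}$$

*The first term.* The vector $\nabla g(U,z_1)$ depends only on $z_1,\dots,z_k$. We may thus replace $\Delta_{t+1}$ by its conditional mean,
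$$\mathbb E[W_{t+1}\mid z_1,\dots,z_k]-\mathbb E[W_{t+1}\mid z_2,\dots,z_k].$$
By orthogonality and symmetry, this vector has second moment $N_{t+1,k}-N_{t+1,k-1}\le H_t$. Conditional Jensen gives
$$\mathbb E\|\nabla g(U,z_1)\|^2\le2\,\mathbb Eg(U,z_1)\le2b_t\le H_t.$$
The first term of (19) is therefore at most $H_t$.

*The second term.* Let $J=b_t-\mathbb Eg(U,z_1)\ge0$. Since $\mathbb E\langle\nabla g(U,z_1),W_t-U\rangle=0$, inequality (7) gives
$$\mathbb E\|\nabla g(W_t,z_1)-\nabla g(U,z_1)\|^2\le2J.$$
The second term of (19) is therefore at most $\sqrt{2Js_{t+1}}$.

To bound $J$, we compute the training loss of $U$. For $i\le k$, symmetry and the tower property give
$$\mathbb E[f(U,z_i)-f(0,z_i)]=(b_t-J)-\ell_t=e_t-J.$$
For $i>k$, independence shows that the same expectation equals $\mathbb EG(U)$. By (3) and the choice of $k$, we have $\mathbb EG(U)\le2b_t+H_t\le2H_t$.

Applying (9) with $j=t_0$ and $u=U$ gives
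$$e_t\le\frac kn(e_t-J)+\frac{n-k}n\,2H_t+\frac{r_{t_0}+N_{t,k}}{\eta(t-t_0)}.$$
Now use $k\ge n/2$, $n-k\le2m$, $|e_t|\le H_t$ and $r_{t_0}+N_{t,k}\lesssim\kappa Y$. We obtain
$$J\lesssim\frac mnH_t+\frac{\kappa Y}{\eta(t-t_0)},$$
which completes the proof. $\square$

**Proof of Theorem 6 for $\rho>2$.** Let $M=\max_{t_0\le t\le T}s_t$. We sum (5) from $t_0$. Lemma 10 gives $\ell_{t+1}\le H_t$. At $t=t_0$, (5) and (17) give $\chi_{t_0}\lesssim\sqrt{YM}$. For $t>t_0$ we use Lemma 11.

By Cauchy–Schwarz, Lemma 10 and $\sum_{j=1}^T\eta/\sqrt{\eta j}\le2\sqrt\tau$,
$$M\lesssim Y+\frac{\kappa Y+\tau\nu}n+\frac{\sqrt M}n\Big(\sqrt Y+\sqrt{\rho m(\kappa Y+\tau\nu)}+\sqrt{\tau\kappa Y}\Big).$$
By (16), we have $\kappa\le n$, $\rho m\le n$ and $\tau\kappa\le n^2$. Hence
$$M\lesssim Y+\rho\nu+\sqrt{M(Y+\rho\nu)},$$
and so $M\lesssim Y+\rho\nu$. Finally, (10) and Lemma 10 give $a_T\le2b_T+M\lesssim Y+\rho\nu$ and $|e_T|\lesssim Y$. Since $\epsilon_{\rm gen}=a_T-e_T$, the theorem follows. $\square$

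## D Lower Bound: Proof of Theorem 7

We return to general $\beta$. It suffices to obtain each of the three terms from a separate problem and then choose the largest. A term equal to zero needs no proof.

For the term $\sigma^2/(\gamma n)$, take $f(w,z)=\frac\gamma2(w-\sigma z/\gamma)^2$ with $z$ uniform on $\{\pm1\}$ and $W_0=0$. Then
$$\epsilon_{\rm excess}=\big(1-(1-\eta\gamma)^T\big)^2\frac{\sigma^2}{2\gamma n}\gtrsim\frac{\sigma^2}{\gamma n}.$$
The other two terms come from one construction.

### D.1 The Construction

Let $z$ be uniform on the $2n^2$ signed standard basis vectors of $\mathbb R^{n^2}$. Let $\mathcal Q$ be the family of all sets of $n$ pairwise orthogonal such vectors. For $Q\in\mathcal Q$, put $v_Q=n^{-1/2}\sum_{z\in Q}z$. These are unit vectors, and $\langle v_Q,v_{Q'}\rangle\le1-1/n$ when $Q\ne Q'$.

For $\omega>0$ and $0<\alpha\le1$, define the closed convex set
$$K=\big\{(x,y)\in\mathbb R^{n^2}\times\mathbb R^{\mathcal Q}:\ \langle x,v_Q\rangle-\alpha y_Q\le\omega\ \text{ for all }Q\in\mathcal Q\big\}.$$
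With $\bar\kappa=\kappa-3$, the loss is
$$f=\frac\gamma2\Big[\big(\sqrt{\bar\kappa}\,\langle x,z\rangle-u\big)^2+u^2+\|x\|^2+\bar\kappa\sum_{Q\not\ni z}y_Q^2+\operatorname{dist}\big((x,y),K\big)^2\Big].$$
We start from $x=0$, $y=0$ and use this loss in two ways.

- In the *noisy problem*, the parameter is $(x,y)$, and $u$ is the constant $u_0=\sigma/(\gamma\sqrt{\bar\kappa})$. Set $\Lambda=\gamma\tau\ge2$.
- In the *interpolating problem*, the parameter is $(u,x,y)$, and $u$ starts at $u_0=D$. Set $\Lambda=1$.

In both problems, set
$$\zeta=\sqrt{\bar\kappa/n}\le1,\qquad\omega=\frac{e^{-8}\zeta u_0}4,\qquad\alpha^2=\frac{e^{-8}}{8n\Lambda}.$$

The function $\frac12\operatorname{dist}(\cdot,K)^2$ is convex and $1$-smooth. Its gradient is the point minus its projection onto $K$. The remaining quadratic part of $f$ is $\gamma(\bar\kappa+2)$-smooth. Thus $f$ is non-negative, convex and $\beta$-smooth.

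We have $\mathbb Ez=0$, $0\in K$, $\Pr(z\notin Q)\ge1/2$ and $\bar\kappa\ge2$. Hence $R$ is $\gamma$-strongly convex, is minimized at the origin, and satisfies
$$R-R^*\ge\frac{\gamma\bar\kappa}4\|y\|^2.\tag{20}$$
The noisy problem has $W_0=w^*$ and $\|\xi(z)\|=\sigma$. The interpolating problem has $\|W_0-w^*\|=D$, $R^*=0$ and $\xi=0$, and it depends on neither $\eta$ nor $T$.

### D.2 The Trajectory

With probability at least $1-\binom n2/n^2\ge1/2$, the examples are pairwise orthogonal. We work on this event and regard $S$ as an element of $\mathcal Q$. Let $\mathbf 1_S$ be the corresponding basis vector of $\mathbb R^{\mathcal Q}$, and let $\delta=\eta\gamma\le1/8$.

Starting from $p_0=q_0=0$, define
$$\lambda_t=\frac{(p_t-\alpha q_t-\omega)^+}{1+\alpha^2},\qquad p_{t+1}=p_t-\delta\big((1+\zeta^2)p_t+\lambda_t-\zeta u_t\big),\qquad q_{t+1}=q_t+\delta\alpha\lambda_t.$$
In the noisy problem $u_t=u_0$. In the interpolating problem $u_{t+1}=u_t-\delta(2u_t-\zeta p_t)$.

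**Lemma 12.** *For $t\le T$, the GD iterate has $x_t=p_tv_S$ and $y_t=q_t\mathbf 1_S$. In the interpolating problem, its first coordinate is $u_t$.*

**Proof.** We first study the scalar recursion. Induction gives
$$0\le u_t\le u_0,\qquad0\le\lambda_t\le p_t\le\zeta u_0,\qquad q_t\ge0.$$
We also have $\delta\sum_{t<T}p_t\le\Lambda\zeta u_0$. In the noisy problem this is immediate. In the interpolating problem it follows by summing
$$p_{t+1}+\zeta u_{t+1}/2\le p_t+\zeta u_t/2-\delta p_t.$$
Consequently, for $t\le T$,
$$\alpha q_t+\alpha^2\lambda_t\le\alpha^2(\Lambda+1)\zeta u_0\le\omega/n.\tag{21}$$

The projection of $(p_tv_S,q_t\mathbf 1_S)$ onto the single half-space indexed by $S$ is
$$\big((p_t-\lambda_t)v_S,\ (q_t+\alpha\lambda_t)\mathbf 1_S\big).$$
This point satisfies the constraint for $S$, so (21) gives $0\le p_t-\lambda_t\le(1+1/n)\omega$. For $Q\ne S$, its constraint value is then at most $(1-1/n)(1+1/n)\omega\le\omega$. The point therefore lies in $K$ and is the projection onto $K$.

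It follows that the distance term has gradient $\gamma\lambda_t(v_S,-\alpha\mathbf 1_S)$. The penalty on $y$ has zero gradient for every training example, because each example belongs to $S$. The first three terms have average gradient $\gamma((1+\zeta^2)p_t-\zeta u_t)v_S$ in $x$. When $u$ is a parameter, their gradient in $u$ is $\gamma(2u_t-\zeta p_t)$. The GD update thus agrees with the recursion, and induction completes the proof. $\square$

### D.3 The Excess Risk

The recursion gives $u_t\ge(1-3\delta)^tu_0$ and $p_{t+1}\ge(1-3\delta)p_t+\delta\zeta u_t$. By induction,
$$p_t\ge\zeta u_0\,\delta t\,(1-3\delta)^{t-1}.$$
Since $1-3\delta\ge e^{-4\delta}$ for $\delta\le1/8$, we get $p_t\ge4\omega$ whenever $1\le\delta t\le2$. In the noisy problem $u_t$ is constant, so $p_t\ge\frac13\zeta u_0(1-e^{-3\delta t})\ge4\omega$ for every $t\ge1/\delta$.

Recall that $\delta T\ge2$. In either problem there are therefore at least $\Lambda/(4\delta)$ indices $t<T$ with $p_t\ge4\omega$. At each of them, (21) gives $\lambda_t\ge\omega$. Hence $q_T\ge\Lambda\alpha\omega/4$.

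The event that we conditioned on has probability at least $1/2$, so (20) yields
$$\epsilon_{\rm excess}\ge\frac{\gamma\bar\kappa}8q_T^2\gtrsim\frac{\Lambda\gamma\bar\kappa^2u_0^2}{n^2}.$$
For the noisy problem, the right side equals $\bar\kappa\tau\sigma^2/n^2\asymp\rho\sigma^2/(\gamma n)$. For the interpolating problem, it equals $\gamma\bar\kappa^2D^2/n^2\asymp\kappa\beta D^2/n^2$. These are the two remaining terms of Theorem 7. $\square$
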